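\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[T1]{fontenc}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\OWA}{\mathrm{OWA}}
\newcommand{\Walk}{\textsc{Walk}}
\newcommand{\bc}{\pmb{c}}
\newcommand{\br}{\pmb{r}}
\newcommand{\bt}{\pmb{t}}
\newcommand{\bu}{\pmb{u}}
\newcommand{\bv}{\pmb{v}}
\newcommand{\bw}{\pmb{w}}
\newcommand{\by}{\pmb{y}}
\newcommand{\bo}{\pmb{0}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Approximating Ordered Weighted Averaging Problems\\ using a Single Potential Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordered weighted averaging (OWA) is a standard way to rate a solution whose cost
depends on which of $K$ scenarios occurs. For non-increasing weights, Baak, Goerigk,
Kasperski and Zieli\'nski stated a family of approximation bounds, indexed by
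$p\in[1,\infty]$, for matroidal, shortest path and Steiner tree problems. They derived
them from algorithms for $p$-norm minimization. This paper gives a direct and
elementary proof, built on one potential function and a greedy step. It covers matroids
for all $p$. It covers the two network problems for every finite $p$, although the
$p$-norm guarantees originally used for them have since been refuted. The one remaining
case is excluded by a known hardness result. The proof also gives better ratios:
$O(1+\log(w_1K))$ for matroids, where $w_1$ is the largest weight, and $O(K^\epsilon)$
for the network problems, for any fixed $\epsilon>0$.
\end{abstract}

\section{Introduction}

A solution to an optimization problem must often be chosen before its costs are known.
A common model lists $K$ possible cost scenarios and rates a solution by the
\emph{Ordered Weighted Averaging} (OWA) criterion~\cite{YA88}: its $K$ costs are sorted
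from worst to best and averaged with weights $\bw=(w_1,\dots,w_K)$. Non-increasing
weights express risk aversion and range from the mean to the maximum. For such weights,
Kasperski and Zieli\'nski~\cite{KZ15} obtained the approximation ratio $w_1K$ whenever
the underlying problem is polynomially solvable.

The main theorem of Baak, Goerigk, Kasperski and Zieli\'nski~\cite[Theorem~4]{BGKZ}
asserts that, for each $p\in[1,\infty]$, the OWA versions of matroidal, shortest path
and Steiner tree problems can be approximated within $O(R_p)$, where
\begin{equation}\label{eq:R}
 R_p=\rho_p\min\{p,\log K\},\qquad
 \rho_p=K^{1/p}\,\frac{\lVert\bw\rVert_q}{\lVert\bw\rVert_p},\qquad
 \frac1p+\frac1q=1.
\end{equation}
For $p=2$ this is $O(\sqrt K)$. Their proof compares OWA with the $p$-norm and leaves
the algorithmic work to the $O(\min\{p,\log K\})$ guarantees for $p$-norm minimization
stated by Bil\`o et al.~\cite{BCFFM}. For paths, Makarychev, Ovsiankin and
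Tani~\cite[Appendix~B]{MOT} later gave a counterexample to that guarantee, and Carlson,
Makarychev and Mosenzon~\cite{CMM} showed that no polynomial-time algorithm has it
unless P${}={}$NP. The valid algorithms for general graphs
in~\cite{BLR,CMM2,LXZ,MOT} round linear, convex or sum-of-squares relaxations. Their
ratios grow with the size of the graph, so they do not give~\eqref{eq:R}.

In this paper we work with OWA directly. We need no $p$-norm subproblem, no comparison
of OWA with a $p$-norm for $p>1$, and no relaxation or rounding. One inequality about
one potential function drives the analysis of all three problems, and $p$ appears only
in a closing numerical estimate. We obtain the ratio $O(R_p)$, with an absolute
constant, for matroids and all $p$, and for paths and Steiner trees and every fixed
$p<\infty$. For matroids the original route is sound, and the gain is one algorithm and
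one ratio in place of a family. For the network problems we know of no earlier valid
proof. We do \emph{not} prove the case $p=\infty$ for the network problems:
by~\cite{CMM}, it is false unless NP has subexponential-time algorithms.

Several ideas are borrowed. Describing an ordered norm by guessed thresholds follows
Chakrabarty and Swamy~\cite{CS19}. Greedy minimization of a convex potential comes from
load balancing~\cite{AAG} and was applied to matroids in~\cite{BCFFM}. Our potential is
close in spirit to the smoothed norms with stable gradients of
Molinaro~\cite{M17} and of Kesselheim, Molinaro and Singla~\cite{KMS}. Our path
procedure is a recursive greedy algorithm in the sense of Chekuri and
P\'al~\cite{CP05}. Its combination with dynamic programming was used for submodular
orienteering by Fischer and Rohwedder (see~\cite[Appendix~A]{RZ}). What we add is the
estimate in Proposition~\ref{p:H}, together with a recursion on the cost of a path
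rather than on its number of edges. This makes the ratio independent of the graph size.

Section~\ref{sec:prel} introduces the potential, and Section~\ref{sec:form} defines the
problems. Section~\ref{sec:main} explains the excluded case, presents the algorithms and
derives~\eqref{eq:R}. Section~\ref{sec:concl} contains closing remarks.

\section{Preliminaries}\label{sec:prel}

Throughout, $K\ge2$, $[K]=\{1,\dots,K\}$, $[\xi]_+=\max\{\xi,0\}$, and $\log$ has
base~2. All vectors lie in $\Rset^K_+$. We fix weights $w_1\ge\dots\ge w_K\ge0$ with
sum~1.

\begin{definition}[\cite{YA88}]
If $v_{(1)}\ge\dots\ge v_{(K)}$ are the sorted components of $\bv$, then
$\OWA(\bv)=\sum_{i\in[K]}w_iv_{(i)}$.
\end{definition}

Let $S_l(\bv)=v_{(1)}+\dots+v_{(l)}$ and $a_l=w_l-w_{l+1}\ge0$, where $w_{K+1}=0$. Then
$\OWA(\bv)=\sum_l a_lS_l(\bv)$, so OWA is monotone. Since $\sum_l a_l=w_1$,
$\sum_l la_l=1$ and $\frac lK\lVert\bv\rVert_1\le S_l(\bv)\le\lVert\bv\rVert_1$, we have
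\begin{equation}\label{eq:avg}
 \tfrac1K\lVert\bv\rVert_1\le\OWA(\bv)\le w_1\lVert\bv\rVert_1 .
\end{equation}
Put $m=1+\lfloor\log(w_1K)\rfloor$, so that $m\ge1$ and $2^{-m}w_1\le1/K$.

The potential depends on a rate $\eta\in(0,\frac12]$ and on \emph{thresholds}
$t_1\ge\dots\ge t_K>0$. For $l\in[K]$ and $\xi\ge0$ define the price
\[
 g_l(\xi)=\min\Bigl\{1,\Bigl(\frac12+\frac{\eta\,\xi}{2mt_l}\Bigr)^m\Bigr\}.
\]
It rises continuously from $g_l(0)=2^{-m}$, equals $1$ from $\xi=mt_l/\eta$ on, and
satisfies $g_l'\le(\eta/t_l)g_l$ away from that point. Let
\begin{gather*}
 \Phi(\bv)=\sum_{l,i\in[K]}a_l\int_0^{v_i}g_l(\xi)\,d\xi,\qquad
 \Delta_{\bv}(\bu)=\Phi(\bv+\bu)-\Phi(\bv),\\
 H_{\bv}(\by)=\sum_{l,i\in[K]}a_l\bigl(g_l(v_i)\min\{y_i,t_l\}+[y_i-t_l]_+\bigr).
\end{gather*}
Our algorithms minimize the increment $\Delta_{\bv}$, where $\bv$ is the cost incurred
so far. In the analysis, a piece $\by$ of an optimal solution is charged
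$H_{\bv}(\by)$: the current price up to the threshold, and the full price beyond it.
The key point is that this charge grows only slowly with the potential. Write
$\sigma(\by)=\min\{1,\lVert\by\rVert_1/t_K\}$.

\begin{prop}\label{p:H}
For all $\bv,\bu,\by,\by'$:
\begin{enumerate}
\item[(i)] $H_{\bv}(\by)\le H_{\bv+\bu}(\by)\le
 H_{\bv}(\by)+\eta\,\sigma(\by)\,\Delta_{\bv}(\bu)$;
\item[(ii)] $H_{\bv}(\by)+H_{\bv}(\by')\le H_{\bv}(\by+\by')$;
\item[(iii)] $\Delta_{\bv}(\by)\le2H_{\bv}(\by)$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) We have $0\le g_l(v_i+u_i)-g_l(v_i)\le\frac{\eta}{t_l}\int_{v_i}^{v_i+u_i}g_l$.
Multiply by $a_l\min\{y_i,t_l\}\le a_lt_l\sigma(\by)$ and sum over $l$ and $i$.

(ii) As $g_l\le1$, each term of $H_{\bv}(\by)$ is convex in $y_i$. It vanishes at~$0$,
so it is superadditive.

(iii) The integral of $g_l$ over $[v_i,v_i+y_i]$ is at most $g_l(v_i+y_i)y_i$, and
$g_l\le 1$. Together with~(i) this gives
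$\Delta_{\bv}(\by)\le H_{\bv+\by}(\by)\le H_{\bv}(\by)+\frac12\Delta_{\bv}(\by)$.
\end{proof}

Steps that are cheap compared with their charges can be chained.

\begin{prop}\label{p:chain}
Let $\alpha>0$ with $\alpha\eta\le\frac12$. Let $\bv_0=\bv$ and
$\bv_j=\bv_{j-1}+\bu_j$, and suppose that
$\Delta_{\bv_{j-1}}(\bu_j)\le\alpha H_{\bv_{j-1}}(\by_j)$ for $j\in[k]$. Then
$\bu=\sum_j\bu_j$ and $\by=\sum_j\by_j$ satisfy
$\Delta_{\bv}(\bu)\le2\alpha H_{\bv}(\by)$.
\end{prop}
\begin{proof}
The increments telescope, so Proposition~\ref{p:H}(i) and (ii) give
\[
 \Delta_{\bv}(\bu)\le\alpha\sum_jH_{\bv+\bu}(\by_j)\le\alpha H_{\bv+\bu}(\by)
 \le\alpha H_{\bv}(\by)+\tfrac12\Delta_{\bv}(\bu).\qedhere
\]
\end{proof}

It remains to return from $\Phi$ to OWA. We say that the thresholds $\bt$ \emph{fit} a
vector $\br$ if
\[
 S_l(\br)\le l\,t_l\le4S_l(\br)\qquad\text{for all }l\in[K].
\]
In particular, $\lVert\br\rVert_1\le Kt_K$ in this case.

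\begin{prop}\label{p:back}
If $\bt$ fits $\br$ and $\Phi(\bu)\le H_{\bo}(\br)/\eta$, then
$\OWA(\bu)\le\frac{6m}{\eta}\OWA(\br)$.
\end{prop}
\begin{proof}
Since $r_{(l)}\le t_l$, we have $\sum_i[r_i-t_l]_+\le S_l(\br)$. By~\eqref{eq:avg},
\[
 H_{\bo}(\br)\le2^{-m}w_1\lVert\br\rVert_1+\OWA(\br)\le2\,\OWA(\br).
\]
Also $u_i\le\int_0^{u_i}g_l+mt_l/\eta$. Sum this over the $l$ largest components
of $\bu$, multiply by $a_l$ and sum over~$l$:
\[
 \OWA(\bu)\le\Phi(\bu)+\frac m\eta\sum_l a_l\,l\,t_l
 \le\frac{2+4m}{\eta}\,\OWA(\br).\qedhere
\]
\end{proof}

\section{Problem formulation}\label{sec:form}

A problem $\mathcal P$ has a finite ground set $E$ and a nonempty family
$\mathcal X\subseteq2^E$ of feasible solutions. Each $e\in E$ has a rational vector
$\bc_e\in\Rset^K_+$ of scenario costs, and $\bc(X)=\sum_{e\in X}\bc_e$. We study
\[
 \textsc{Owa}~\mathcal P:\quad\min_{X\in\mathcal X}\OWA(\bc(X)).
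\]
This is the setting of~\cite[Theorem~4]{BGKZ}, denoted there by $\pmb b=\bo$. In a
\emph{matroidal} problem, $\mathcal X$ consists of the bases of a matroid with a
polynomial-time independence test. In the \emph{shortest path} problem it consists of
the paths between two given vertices of a directed or undirected graph. In the
\emph{Steiner tree} problem it consists of the trees of an undirected graph that contain
given terminals. The number of vertices is $n$. The cost of a walk counts its edges with
multiplicity.

We first recall the effect of adding up the scenarios (cf.~\cite{KZ15}).

\begin{prop}\label{p:sum}
For each of the three problems, $\textsc{Owa}~\mathcal P$ has a polynomial-time
$2w_1K$-approximation algorithm.
\end{prop}
\begin{proof}
For the scalar costs $\lVert\bc_e\rVert_1$, compute a cheapest base, a shortest path, or
a 2-approximate Steiner tree~\cite{KMB}. Then apply~\eqref{eq:avg}.
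\end{proof}

This solves all instances with optimum $0$, so we assume from now on that the optimum is
positive. Each algorithm below is compared with a \emph{reference vector} $\br\ne\bo$,
a sum of vectors $\bc_e$ in which each $e$ occurs at most twice. The algorithm does not
know $\br$, but it can enumerate thresholds.

\begin{prop}\label{p:guess}
In polynomial time one can list threshold vectors so that every reference vector is
fitted by one of them.
\end{prop}
\begin{proof}
The averages $A_l=S_l(\br)/l$ satisfy $A_k/2\le A_l\le A_k$ for $k\le l\le2k$. For
$k=1,2,4,\dots$ with $k\le K$, round $A_k$ up to an integer power of two, and use this
value as $t_l$ for $k\le l<2k$. Then $A_l\le t_l\le4A_l$, so $\bt$ fits $\br$. Moreover,
$t_{2k}\in\{t_k,t_k/2\}$, which leaves at most $K$ vectors for each value of $t_1$.
Finally, $t_1$ is a power of two between the least positive cost and four times the sum
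of all costs.
\end{proof}

We run each algorithm for all listed thresholds and keep the best solution found. In the
analysis we may therefore assume that $\bt$ fits $\br$. The function $\Phi$ is piecewise
polynomial of degree at most $m+1$, with rational coefficients and breakpoints for
rational $\eta$, so it can be evaluated exactly in polynomial time.

\section{Approximability of combinatorial OWA problems}\label{sec:main}

\subsection{Known hardness results}\label{sec:hard}

The following result marks the limits of what can be proved. Our positive results do not
use it.

\begin{thm}[{\cite[Theorems~1.2 and~1.4]{CMM}}]\label{t:hard}
Consider minimizing $\lVert\bc(X)\rVert_p$ over the paths between two vertices of a
directed graph by a deterministic polynomial-time algorithm. For an integer $p\ge2$, no
constant ratio is achievable unless $\mathrm{P}=\mathrm{NP}$. For $p=\infty$, no ratio
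$o(\log^2N/(\log\log N)^4)$ is achievable, where $N$ is the instance size, unless
$\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$.
\end{thm}

The graphs constructed in~\cite{CMM} are two-terminal series-parallel. In such a graph
every simple source--sink path follows the orientation, so the theorem also applies to
undirected paths and to Steiner trees with two terminals. Its first part rules out the
$p$-norm guarantees on which~\cite{BGKZ} relies for these problems, already at $p=2$.

For $\bw=(1,0,\dots,0)$, OWA is the $\infty$-norm, and $R_p\le2\log K\le 2\log N$
whenever $p\ge\log K$. Under the assumption of the second part, the ratio $O(R_\infty)$
is therefore unattainable for the network problems. For the same reason, no single
polynomial-time algorithm attains $O(R_p)$ for them uniformly over all finite $p$.

\subsection{A greedy algorithm for matroidal problems}

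We allow the cost of an element to be supplied by a subroutine, so that the same
algorithm will also serve for paths and trees. Given a vector $\bv$ and an element $f$ of
a matroid, the subroutine proposes a vector $\bu(\bv,f)$ or fails. The \emph{greedy
algorithm} starts with the empty set and $\bv=\bo$. Among the elements that extend the
current set to a larger independent set, it adds one that minimizes
$\Delta_{\bv}(\bu(\bv,f))$, and it increases $\bv$ by the proposed vector. It repeats
this until it has a base.

\begin{prop}\label{p:greedy}
Let $O$ be a base, let $\bt$ fit $\br=\sum_{f\in O}\by_f$, and let
$0<\alpha\eta\le\frac12$. Suppose that for all $\bv$ and all $f\in O$ the subroutine
succeeds and $\Delta_{\bv}(\bu(\bv,f))\le\alpha H_{\bv}(\by_f)$. Then the greedy
algorithm ends with a base and with $\OWA(\bv)\le\frac{6m}{\eta}\OWA(\br)$.
\end{prop}
\begin{proof}
Let $k=|O|$. Any smaller independent set can be extended from $O$, so the algorithm
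builds sets $I_0,\dots,I_k$ with $|I_j|=j$. For $j=k,\dots,1$, the augmentation axiom
lets us choose $o_j$ among the $j$ elements of $O\setminus\{o_{j+1},\dots,o_k\}$ so that
it extends $I_{j-1}$. Thus $o_j$ was a candidate in step $j$, and
Proposition~\ref{p:chain} applies with $\by_j=\by_{o_j}$. The final vector satisfies
$\Phi(\bv)\le2\alpha H_{\bo}(\br)\le H_{\bo}(\br)/\eta$, and Proposition~\ref{p:back}
completes the proof.
\end{proof}

\begin{thm}\label{t:matroid}
For a matroidal problem, $\textsc{Owa}~\mathcal P$ has a polynomial-time
$24m$-approximation algorithm.
\end{thm}
\begin{proof}
Take an optimal base $O$ and $\bu(\bv,f)=\by_f=\bc_f$. By Proposition~\ref{p:H}(iii),
Proposition~\ref{p:greedy} applies with $\alpha=2$ and $\eta=\frac14$.
\end{proof}

\subsection{Application to paths and Steiner trees}

We now need an analogue of Proposition~\ref{p:H}(iii) in which a whole path plays the
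role of an element. Paths are simple and may be empty. Call $\lVert\bc(Q)\rVert_1$ the
\emph{mass} of a path $Q$. For an integer $k\ge1$ and $\mu>0$:
\begin{itemize}
\item[$(*)$] A path of mass at most $k\mu$ splits into at most $2k$ subpaths, each of
which is a single edge or has mass at most $\mu$.
\end{itemize}
Indeed, repeatedly cut off the longest prefix of mass at most $\mu$, and then the edge
that follows it. Each such pair has mass greater than $\mu$, so at most $k-1$ pairs
precede the last piece.

Fix integers $B,d\ge1$. A path has \emph{level} $h$ if it has at most one edge, or if
$h\ge1$ and its mass is at most $B^ht_K$. The procedure $\Walk_h(\bv,s,s')$ looks for a
walk $W$ from $s$ to $s'$ with a small \emph{value} $\Delta_{\bv}(\bc(W))$.
\begin{itemize}
\item For $h=0$, it returns the empty walk if $s=s'$. Otherwise it returns an edge from
$s$ to $s'$ of least value.
\item For $h\ge1$, it runs the Bellman--Ford recursion with $\Walk_{h-1}$ in place of
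edges. Initially only $W_0(s)$ is defined, and it is the empty walk. For $j=1,\dots,n$
and each vertex $z$, let $W_j(z)$ be a walk of least value among the concatenations
\[
 W_{j-1}(z')\ \text{ followed by }\ \Walk_{h-1}\bigl(\bv+\bc(W_{j-1}(z')),z',z\bigr),
\]
taken over all vertices $z'$. It returns $W_n(s')$.
\end{itemize}
Undefined candidates are skipped, and a choice without candidates is undefined. Each
call makes at most $n^3$ direct recursive calls.

\begin{prop}\label{p:walk}
Let $\eta\le1/(12Bd)$ and $0\le h\le d$. If $Q$ is a path of level $h$ from $s$ to $s'$,
then for every $\bv$ the walk $W=\Walk_h(\bv,s,s')$ is defined and
\[
 \Delta_{\bv}(\bc(W))\le2\exp(h/d)\,H_{\bv}(\bc(Q))\le6H_{\bv}(\bc(Q)).
\]
\end{prop}
\begin{proof}
For $h=0$ this is Proposition~\ref{p:H}(iii). Let $h\ge1$. Split $Q$ into paths
$Q_1,\dots,Q_n$ of level $h-1$, padding with empty paths, whose costs $\by_j=\bc(Q_j)$
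satisfy $\sum_j\sigma(\by_j)\le2B$. If $h=1$ or $Q$ has at most one edge, the split into
single edges has this property. Otherwise use $(*)$ with $k=B$ and $\mu=B^{h-1}t_K$,
together with $\sigma\le1$.

Let $z_0=s$ and let $z_j$ be the last vertex of $Q_j$. Put $\bu_j=\bc(W_j(z_j))$,
$D_j=\Delta_{\bv}(\bu_j)$ and $\alpha=2\exp((h-1)/d)\le6$. Consider the candidate
$z'=z_{j-1}$ for $W_j(z_j)$. By the induction hypothesis it is defined, successively for
$j=1,\dots,n$, and
\[
 D_j\le D_{j-1}+\alpha H_{\bv+\bu_{j-1}}(\by_j)
 \le\bigl(1+\alpha\eta\,\sigma(\by_j)\bigr)D_{j-1}+\alpha H_{\bv}(\by_j),
\]
where the second step is Proposition~\ref{p:H}(i). The factors in parentheses have
product at most $\exp(2B\alpha\eta)\le\exp(1/d)$. Since $D_0=0$,
Proposition~\ref{p:H}(ii) gives
\[
 D_n\le\alpha\exp(1/d)\sum_jH_{\bv}(\by_j)\le2\exp(h/d)\,H_{\bv}(\bc(Q)).\qedhere
\]
\end{proof}

Part~(b) of the next theorem is needed only to make the constant in
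Theorem~\ref{t:main} independent of~$p$. Running times are given up to a factor
polynomial in the input size.

\begin{thm}\label{t:net}
For the shortest path and Steiner tree problems, $\textsc{Owa}~\mathcal P$ can be
approximated
\begin{enumerate}
\item[(a)] within $288\,dK^{1/d}m$ in time $n^{O(d)}$, for every integer $d\ge1$;
\item[(b)] within $288\,m$ in time $n^{O(K)}$.
\end{enumerate}
\end{thm}
\begin{proof}
We first give a subroutine that, for any $\bv,s,s'$, finds an $s$--$s'$ walk $W$ with
\begin{equation}\label{eq:sub}
 \Delta_{\bv}(\bc(W))\le\alpha H_{\bv}(\bc(Q))
 \quad\text{for every $s$--$s'$ path $Q$ of mass at most $Kt_K$,}
\end{equation}
provided that such a path exists. For~(a), use $\Walk_d$ with
$B=\lceil K^{1/d}\rceil\le2K^{1/d}$, $\eta=1/(12Bd)$ and $\alpha=6$. For~(b), take
$B=d=1$ and $\eta=1/24$. Try all vertex sequences $s=z_0,\dots,z_{2K}=s'$. Join
consecutive vertices by $\Walk_1$, each time adding the cost incurred so far to $\bv$,
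and keep the resulting walk of least value. By $(*)$, some sequence splits $Q$ into
paths of level~1, so Propositions~\ref{p:walk} and~\ref{p:chain} give~\eqref{eq:sub}
with $\alpha=12$. In both cases $\alpha\eta=\frac12$.

Let $X^*$ be an optimal Steiner tree, and list the terminals in depth-first order
of~$X^*$. The consecutive pairs form a spanning tree $O$ of the complete graph on the
terminals. For $f\in O$, let $\by_f$ be the cost of the path in $X^*$ that joins the
pair~$f$. These paths use each edge at most twice, so
$\br=\sum_{f\in O}\by_f\le2\bc(X^*)$. They connect the terminals, so $\br\ne\bo$. Each
has mass at most $\lVert\br\rVert_1\le Kt_K$.

Run the greedy algorithm on the graphic matroid of this complete graph, with
$\bu(\bv,f)$ the cost of the walk found for the pair $f$. By~\eqref{eq:sub} and
Proposition~\ref{p:greedy}, the total cost $\bv$ of the chosen walks satisfies
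\[
 \OWA(\bv)\le\frac{6m}{\eta}\OWA(\br)\le\frac{12m}{\eta}\OWA(\bc(X^*)).
\]
Their union contains a Steiner tree of cost at most $\bv$, and the two values of $\eta$
give the two ratios. For the shortest path problem, the same argument applies to the
matroid with a single element, the source--sink pair, with $\br$ the cost of an optimal
path.
\end{proof}

\subsection{The bounds indexed by $p$}

Only a comparison of ratios remains.

\begin{thm}\label{t:main}
For non-increasing weights, $\textsc{Owa}~\mathcal P$ has a deterministic
polynomial-time $O(R_p)$-approximation algorithm, with an absolute implied constant, in
the following cases:
\begin{enumerate}
\item[(a)] $\mathcal P$ is matroidal and $p\in[1,\infty]$, where one algorithm serves
all $p$;
\item[(b)] $\mathcal P$ is the shortest path or the Steiner tree problem, and
$p\in[1,\infty)$ is fixed.
\end{enumerate}
\end{thm}
\begin{proof}
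(a) From $\lVert\bw\rVert_q\ge w_1$ and $\lVert\bw\rVert_p\le w_1^{1-1/p}$ we get
$\rho_p\ge(w_1K)^{1/p}\ge1$. Hence $\rho_p\log K\ge m/2$, and for finite $p$ also
$p\rho_p\ge p+\ln(w_1K)\ge m/2$. Thus $m\le2R_p$, and Theorem~\ref{t:matroid} applies.

(b) For $p=1$ we have $R_1=w_1K$, and Proposition~\ref{p:sum} applies. Let $1<p<\infty$
and $d=2\lceil\max\{p,q\}\rceil$. If $p\ge q$, then
$\lVert\bw\rVert_p\le\lVert\bw\rVert_q$, so $\rho_p\ge K^{1/p}$. If $p\le q$, then
$\lVert\bw\rVert_p\le K^{1/p-1/q}\lVert\bw\rVert_q$, so $\rho_p\ge K^{1/q}$. Either way,
$R_p\ge\rho_p\ge K^{2/d}$.

If $d(1+\log K)\le K^{1/d}$, the ratio in Theorem~\ref{t:net}(a) is at most
$288K^{2/d}\le288R_p$. Otherwise $K$ is bounded by a function of $p$. Then
Theorem~\ref{t:net}(b) takes polynomial time and has ratio $288m\le576R_p$.
\end{proof}

The choice $p=2$ gives the $O(\sqrt K)$ bound of~\cite{BGKZ} for all three problems.
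Theorem~\ref{t:matroid}, and Theorem~\ref{t:net}(a) with $d>1/\epsilon$, give more.

\begin{cor}
For all non-increasing weights, $\textsc{Owa}~\mathcal P$ can be approximated in
polynomial time within $O(\log K)$ for matroidal problems, and within $O(K^\epsilon)$,
for any fixed $\epsilon>0$, for the shortest path and Steiner tree problems.
\end{cor}

\section{Conclusions}\label{sec:concl}

A greedy step on a single potential yields the bounds of~\cite[Theorem~4]{BGKZ}, except
for the network problems at $p=\infty$, where Theorem~\ref{t:hard} rules them out. The
regime $w_1=\Theta(1/\sqrt K)$ was singled out in~\cite{BGKZ} as the worst one for their
method. There the ratio drops from $O(\sqrt K)$ to $O(\log K)$ for matroids and to
$O(K^\epsilon)$ for the network problems. We have not considered the aggregation of
regrets. We also leave open whether the network problems admit a ratio $K^{o(1)}$ in
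polynomial time.

\end{document}
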